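# A Recursive Algorithm for Learning a Monotone Wiener System with Infinite Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper treats online prediction of a monotone Wiener system whose linear block is an unknown Infinite Impulse Response (IIR) filter of order $n$. The poles may lie anywhere in the closed unit disc, the signals need only be bounded, and the unknown nonlinearity may saturate or quantize. The main result is a polynomial-time recursion whose total squared error on $T$ noiseless samples is at most $n^2$ times a factor polylogarithmic in $T$ and the gain. If the input is known in advance, $n^2$ improves to $n$, which is optimal up to logarithmic factors. The argument extends to bounded noise. For quantized outputs with a margin, both the number of mistakes and the amortized work per sample are polylogarithmic in $T$. Admitting one pole outside the disc forces a loss linear in $T$.**

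## I. Introduction

A monotone Wiener system passes an input $u$ through a Linear Time-Invariant (LTI) block $H_0$, and the resulting hidden signal $z$ through a static monotone function $f_0$. It describes a plant read by an uncalibrated, saturating or quantizing sensor. Classical recursive methods for this model are analysed under stochastic assumptions [2], [3]. Pelckmans and Dai [1] introduced the RANKTRON, which has a worst-case mistake bound when $H_0$ has a Finite Impulse Response (FIR). They asked how to carry the algorithm and its analysis over to parameterized models such as IIR filters.

The obstacle is memory. Like the bound in [1], guarantees for single-index and related models [4]–[8] grow with the dimension or with the norms of parameter and regressor. A single undamped mode needs $T$ FIR coefficients with squared norm of order $T$, which makes these guarantees vacuous. Predictors for *linear* systems do tolerate poles on the unit circle [9]–[12], with polylogarithmic error in [11]. However, they regress on past values of $z$, which a saturating or binary sensor withholds. Censored observations are treated in [13] for stable stochastic systems. Searching a grid of IIR models takes time exponential in $n$.

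This paper answers the IIR question of [1]. To our knowledge it gives the first polynomial-time mistake bounds for this model that are polynomial in $n$ and $\log T$. They require no stability margin, pole separation, positive realness or excitation. The main step splits $H_0$ causally into a few subband filters from a fixed list, so that the output of *each* piece is controlled by the size of $z$, whatever the input.

Several ingredients are borrowed. The splitting is related to the reproducing filters of Juditsky and Nemirovski for systems without input (see [14]) and to analytic partitions of unity [15]. It uses a Calderón–Zygmund selection and the Bernstein–Walsh argument. The prediction rule is a form of defensive forecasting [16], with threshold tests as in [7] and weights modelled on self-normalized mixtures [17]. The last step is the Block–Novikoff argument, as in [1]. The quantized version combines the ordinal setting of PRANK [18] with the sampling of a weighted vote [19].

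Section II gives the model, the algorithms and their guarantees. Section III discusses examples, and Section IV concludes.

## II. Recursive Identification

### A. Monotone IIR Wiener Systems

Fix a horizon $T\ge2$. Signals vanish for $t\le0$, and $\zeta=q^{-1}$ is the backshift. The letter $C$ denotes absolute constants. Running times count real arithmetic operations and evaluations of elementary functions.

**Definition 1 (Marginally Stable System)** *For $n,G\ge1$, the class $\mathbb H(n,G)$ consists of the real transfer functions $H=(H_1,\dots,H_p)$ with*
$$H_i=\frac{B_i}{A},\qquad A(\zeta)=\prod_{j=1}^n(1-\lambda_j\zeta),\qquad|\lambda_j|\le1,\qquad\deg B_i\le n,$$
*such that $|H_i(\zeta)|\le G$ whenever $|\zeta|\le\exp(-1/T)$.*

**Definition 2 (Lipschitz Monotone IIR Wiener System)** *Data $\{(\mathbf u_t,y_t)\}_{t\le T}$ follow such a system if*
$$\mathbf u_t\in[-1,1]^p,\qquad z_t=H(q^{-1})\mathbf u_t\in[-1,1],\qquad y_t=f(z_t),\tag{1}$$
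*where $H\in\mathbb H(n,G)$ and $f:[-1,1]\to[0,1]$ is monotone with Lipschitz constant $L\ge1$.*

Changing the sign of $H$ if needed, we take $f$ nondecreasing. An unknown initial state is covered by an extra input equal to a unit impulse. The learner knows $T,n,G$. At time $t$ it sees $\mathbf u_t$, predicts $\hat y_t$, and then sees $y_t$.

The horizon and the gain enter the loss bounds only through
$$\ell=\lceil100+6\log_2(pnGT)\rceil,\qquad\text{which satisfies}\quad2^\ell\ge2^{50}\ell^3(pnGT)^3.\tag{2}$$
If the coefficients of each $B_i$ have absolute sum at most $b\ge1$, one may always take $G=b(T+1)^n$. If the impulse response is bounded by a fixed polynomial, then $G=T^{O(1)}$ suffices.

### B. Splitting the Linear Block into Bounded Pieces

Partial fractions do not give bounded pieces, since two nearby poles can have huge modal outputs which cancel. We split by time scale and frequency instead.

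Give the unit circle total length 1, with arc length $|I|$ and arc distance $\operatorname{dist}$. Dyadic arcs are half-open. The arc $3I$ is $I$ together with its two neighbours of the same length. Put
$$\gamma=\exp(-2/T),\qquad\kappa=\lfloor\log_2T\rfloor-1,\qquad N_k=32\ell^32^k,\qquad R_k=1+\frac{2^{-k}}{16\ell^2}.$$
Then $\gamma^{-s}<8$ for $s\le T$, and $R_{k+1}=1+\ell/N_k$. The damped system $\tilde H(\zeta)=H(\gamma\zeta)$ has entries bounded by $G$ on $|\zeta|\le\exp(1/T)$. For a power series $F=\sum_sF_s\zeta^s$, write
$$F[z]_t=\operatorname{Re}\sum_{s\ge0}\gamma^{-s}F_sz_{t-s}.$$

**Definition 3 (Cell)** *A cell is a pair $c=(k,J)$, with $0\le k\le\kappa$ and $J$ an arc. Let $\Xi_c$ be the set of $N_k$-th roots of unity in $J$, and $D_c=|\Xi_c|$. The regressor $\mathbf X_{c,t}\in\mathbb R^{2pD_c}$ lists the real and imaginary parts of*
$$\frac{2^\ell}{N_k}\sum_{s=0}^{N_k-1}(\gamma\xi)^{-s}\mathbf u_{t-s},\qquad\xi\in\Xi_c.\tag{3}$$

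These are sliding Fourier coefficients of the input. Each is updated in $O(p)$ operations per sample.

**Lemma 1 (Finite Parametrization)** *Let $c=(k,J)$. Suppose that $F$ and all $F\tilde H_i/G$ are analytic and bounded by $40$ on $|\zeta|\le R_{k+1}$. Suppose also that $|F|\le40n2^{-\ell}$ on the unit circle outside $J$. Then $\sum_s|F_s|\le40\sqrt{D_c}+1$, and there is a $\theta$ with $\|\theta\|_2\le1$ and*
$$|F[z]_t-\theta^\top\mathbf X_{c,t}|\le\frac1{2T^2},\qquad t\le T.$$

*Proof:* Write $N=N_k\le16\ell^3T$, and let $\Phi$ be $F$ or $F\tilde H_i/G$. Cauchy's estimate gives $|\Phi_s|\le40(1+\ell/N)^{-s}$, so $\sum_{s\ge N}|\Phi_s|\le N2^{-\ell}$. Define
$$\hat\Phi_s=\frac1N\sum_{\xi\in\Xi_c}\Phi(\xi)\xi^{-s}\quad(0\le s<N),\qquad\hat\Phi_s=0\quad(s\ge N).$$
Summing over all $N$-th roots would give $\sum_{j\ge0}\Phi_{s+jN}$. At the omitted roots, $|\Phi|\le40n2^{-\ell}$. Hence, by (2),
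$$\sum_s|\Phi_s-\hat\Phi_s|\le42nN2^{-\ell}\le\frac1{16pGT^2}.\tag{4}$$
Cauchy–Schwarz and Parseval give $\sum_s|\hat\Phi_s|\le40\sqrt{D_c}$, which proves the first claim.

Next, $F[z]_t=\operatorname{Re}\sum_{i,s}\gamma^{-s}(F\tilde H_i)_su_{t-s,i}$. By (4), replacing the coefficients by their approximations changes this by at most $1/(2T^2)$. The result is $\theta^\top\mathbf X_{c,t}$, where $\theta$ lists, up to sign, the real and imaginary parts of $2^{-\ell}(F\tilde H_i)(\xi)$. Its norm is at most $40G\sqrt{pN}\,2^{-\ell}\le1$. ∎

**Lemma 2 (Causal Partition of Unity)** *For each $0\le k\le\kappa$ there is a family $\mathcal I_k$ of disjoint dyadic arcs, each of length at least $2^{-k}$, with total length at most $n2^{-k}$. There are also functions $\psi_k$ and $\phi_{k,I}$, $I\in\mathcal I_k$, such that:*

*(a) $\psi_k+\sum_I\phi_{k,I}=1$, and $\psi_0=0$;*

*(b) $\psi_k$, $\psi_k\tilde H_i$ and $\phi_{k,I}$ are analytic on $|\zeta|\le R_k$, and bounded there by $2$, $2G$ and $5$ respectively;*

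*(c) $|\phi_{k,I}|\le2^{-\ell}$ on the unit circle outside $3I$.*

*Proof:* In this proof $\lambda_j$ and $B_i$ refer to $\tilde H$, so $|\lambda_j|<1$. Write $\lambda_j=|\lambda_j|\bar\omega_j$ with $|\omega_j|=1$. Put $w=2^{-k}/(8\ell^2)$ and $R=R_k=1+w/2$.

*The arcs.* Call a dyadic arc with $|I|\ge2^{-k}$ heavy if it contains $n_I\ge2^k|I|$ of the points $\omega_j$, counted with multiplicity. Let $\mathcal I_k$ consist of the maximal heavy arcs. They are disjoint, cover all $\omega_j$, and have total length at most $n2^{-k}$.

If the whole circle is heavy, as it is for $k=0$, take $\phi_{k,I}=1$ and $\psi_k=0$. Otherwise the parent of each $I\in\mathcal I_k$ is not heavy, so
$$n_Iw\le\frac{|I|}{4\ell^2}.\tag{5}$$
Number the poles so that those belonging to one arc are consecutive.

*The filters.* For $\omega_j\in I$, define
$$\beta_j=\frac{w}{1+w-\lambda_j\zeta},\qquad M_j=\prod_{i<j}(1-\beta_i),\qquad\chi_j=\left(\frac{|I|}{|I|+1-\bar\omega_j\zeta/R}\right)^{\ell},$$
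and let $M_{n+1}$ be the full product. Let $|\zeta|\le R$ and $r_j=|1-\bar\omega_j\zeta/R|$. Since $\operatorname{Re}(\lambda_j\zeta)\le1+w/2$, we have $|1-\beta_j|\le1$, and hence $|M_j|\le1$. For $|x|\le1$ and $0\le a\le1$,
$$|1-x|\le|1-ax|+(1-a)\le2|1-ax|.\tag{6}$$
This inequality and $\operatorname{Re}(1-\bar\omega_j\zeta/R)\ge0$ give
$$|\beta_j|\le\frac{2w}{r_j},\qquad|\chi_j|\le\min\Big\{1,\frac{|I|}{r_j}\Big\}^{\ell},\qquad|1-\chi_j|\le\min\Big\{2,\frac{\ell r_j}{|I|}\Big\}.\tag{7}$$

Now let $\zeta=Rx$ with $|x|=1$, so that $r_j\ge4\operatorname{dist}(x,I)$. Put $a_I=\min\{1,|I|/\operatorname{dist}(x,I)\}$. By (5) and (7),
$$\sum_{\omega_j\in I}|\beta_j(1-\chi_j)|\le\frac{a_I}{2\ell}.$$
At most three arcs have $\operatorname{dist}(x,I)<2^{-k}$. Every other arc satisfies
$$a_I\le\log_2\Big(1+\frac{|I|}{\operatorname{dist}(x,I)}\Big)\le\frac1{\ln2}\int_I\frac{dx'}{\operatorname{dist}(x,x')}.$$
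The arcs are disjoint, so $\sum_Ia_I\le3+2k\le\ell$. Therefore
$$\sum_j|\beta_j(1-\chi_j)|\le\tfrac12\tag{8}$$
on $|\zeta|=R$. By subharmonicity, (8) holds on the whole disc.

*The partition.* Let $E=\sum_j\beta_jM_j(1-\chi_j)$, so that $|E|\le1/2$, and set
$$\psi_k=\frac{M_{n+1}}{1-E},\qquad\phi_{k,I}=\frac1{1-E}\sum_{\omega_j\in I}\beta_jM_j\chi_j.$$
The identity $\beta_jM_j=M_j-M_{j+1}$ gives (a). Together with (8), it also gives $|\phi_{k,I}|\le2(2+\frac12)=5$. Clearly $|\psi_k|\le2$.

On the unit circle outside $3I$, (6) gives $r_j\ge2|I|$ for $\omega_j\in I$. There $|\chi_j|\le2^{-\ell}$, and $\sum_{\omega_j\in I}|\beta_j|\le1/2$ by (5) and (7). This proves (c).

It remains to bound
$$M_{n+1}\tilde H_i=\frac{B_i(\zeta)}{\prod_j(1+w-\lambda_j\zeta)},$$
which is analytic on $|\zeta|\le R$. The function $B_i/\prod_j(\zeta-\bar\lambda_j)$ is analytic on $|\zeta|\ge1$, including infinity. On the unit circle its modulus is $|\tilde H_i|\le G$, so it is at most $G$ on $|\zeta|=R$. On that circle,
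$$|1+w-\lambda_j\zeta|^2-|\zeta-\bar\lambda_j|^2\ge(1+w-|\lambda_j|R)^2-(R-|\lambda_j|)^2\ge0,$$
because $w\ge(R-1)(1+|\lambda_j|)$. The maximum principle gives $|M_{n+1}\tilde H_i|\le G$ on the disc, completing (b). ∎

Let $\mathcal C$ be the list of all cells $(k,3I)$ with $I$ dyadic and $2^{-k}\le|I|\le n2^{-k}$. This list does not depend on $H$. It has at most $2T$ entries, each with $D_c\le96n\ell^3$.

**Proposition 1 (Bounded Pieces)** *Let $u,z$ be as in (1). There are a sublist $\mathcal A\subseteq\mathcal C$ and signals $x_{c,t}=\theta_c^\top\mathbf X_{c,t}$, with $\|\theta_c\|_2\le1$, such that for all $t\le T$*
$$\sum_{c\in\mathcal A}D_c\le96n\ell^4,\qquad\Big|z_t-\sum_{c\in\mathcal A}x_{c,t}\Big|\le\frac1T,\qquad|x_{c,t}|\le C\sqrt{D_c}.$$

*Proof:* Put $\psi_{-1}=0$ and $\psi_{\kappa+1}=1$. Both obey the bounds in Lemma 2(b), since $R_{\kappa+1}\le\exp(1/T)$. The functions
$$\alpha_k=(1-\psi_k)(\psi_{k+1}-\psi_{k-1})=(1-\psi_{k-1})(1-\psi_k)-(1-\psi_k)(1-\psi_{k+1})\tag{9}$$
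sum to 1 over $0\le k\le\kappa$. Hence so do the functions $F_{k,I}=\phi_{k,I}(\psi_{k+1}-\psi_{k-1})$, and $z=\sum_{k,I}F_{k,I}[z]$.

By Lemma 2, each $F_{k,I}$ satisfies the hypotheses of Lemma 1 for the cell $(k,3I)$. Let $\mathcal A$ consist of these cells. The first claim follows from $D_c\le3N_k|I|$ and $\kappa+1\le\ell$. The second follows by adding at most $2T$ errors of size $1/(2T^2)$. The third follows from $|F[z]_t|\le8\sum_s|F_s|$. ∎

### C. The Algorithm for Learning $(H,f)$

The learner does not know $\mathcal A$. It therefore lets every cell predict the learner's own *residual* by recursive least squares, and chooses $\hat y_t$ so that these predictions balance.

To account for $f$, add $T+1$ scalar *link cells*, with $D_c=1$. For a candidate prediction $y\in[0,1]$, their regressors are
$$\sigma_i(y)=\min\{1,\max\{0,Ty-i+1\}\},\qquad i=0,\dots,T.$$

Each cell keeps a matrix $V_c$, initially the identity, and a vector $S_c$, initially zero. Given current regressors $\mathbf X_c$, define
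$$Q_c=S_c^\top V_c^{-1}S_c,\qquad W_c=\frac{\exp(Q_c/4)}{\det V_c},\qquad v_c=\mathbf X_c^\top V_c^{-1}S_c,\qquad b=\frac{\sum_cW_c\bar v_c}{\sum_cW_c},\tag{10}$$
where $\bar v_c$ is $v_c$ clipped to $[-1,1]$. We call $b$ the *vote*. A residual $e=0$ changes nothing. A nonzero $e\in[-1,1]$ updates every cell by
$$S_c\leftarrow S_c+e\mathbf X_c,\qquad V_c\leftarrow V_c+\nu_c^2\mathbf X_c\mathbf X_c^\top,\qquad\nu_c=\begin{cases}|e|,&|v_c|\le1,\\1,&|v_c|>1.\end{cases}\tag{11}$$

---
**Algorithm 1** The Subband RANKTRON

**Require:** The cells of $\mathcal C$ and the link cells, initialized as above.

**for** $t=1,\dots,T$ **do**

(1) Compute the regressors (3). Let $b_t(y)$ be the vote when the link cells receive $\sigma_i(y)$.

(2) If $b_t(0)\le0$, predict $\hat y_t=0$. Otherwise, if $b_t(1)\ge0$, predict $\hat y_t=1$. Otherwise find by bisection a $\hat y_t$ with $|b_t(\hat y_t)|\le1/T$.

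(3) Observe $y_t$. Apply (11) with $e_t=y_t-\hat y_t$ and link regressors $\sigma_i(\hat y_t)$.

**end for**

---

Let $b_t$ be the vote for the regressors used in the update. Step (2) ensures $e_tb_t\le1/T$, and so
$$\sum_t\max\{e_tb_t,0\}\le1.\tag{12}$$

**Lemma 3 (Residual Bound)** *Run (11) on at most $4T$ cells, with link regressors in $[0,1]$, and assume (12). Put $\Lambda_c=24p\ell D_c$. Then $Q_c\le\Lambda_c$ at all times. Moreover, every signal $x_t=\theta^\top\mathbf X_{c,t}$ with $\|\theta\|_2\le1$ satisfies*
$$\Big|\sum_te_tx_t\Big|\le\sqrt{\Lambda_c}\,\Big(1+\Big(\sum_te_t^2x_t^2\Big)^{1/2}+\Lambda_c\max_t|x_t|\Big).\tag{13}$$

*Proof:* Consider one update and drop the index $c$. Put $a=e/\nu\in[-1,1]$ and $\mu=\nu^2\mathbf X^\top V^{-1}\mathbf X$. The determinant is multiplied by $1+\mu$. The Sherman–Morrison formula gives
$$Q_{\rm new}-Q=a^2-\frac{(a-\nu v)^2}{1+\mu}.$$
Let $s=\nu\bar v$. Clipping occurs only when $\nu=1$, so $|a-s|\le|a-\nu v|$. Also $|a-s|\le2$. Hence
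$$Q_{\rm new}-Q\le2as-s^2+\frac{4\mu}{1+\mu}.$$
Use $\mu/(1+\mu)\le\ln(1+\mu)$, and $x-x^2\le\ln(1+x)$ for $|x|\le1/2$. Then
$$\ln\frac{W_{\rm new}}{W}\le\frac{as}2-\frac{s^2}4\le\ln\Big(1+\frac{e\bar v}2\Big).$$
Thus the total weight is multiplied by at most $1+e_tb_t/2$. By (12), it never exceeds $8T$.

Regressor entries are at most $8\cdot2^\ell$ in modulus, so Hadamard's inequality gives $\det V\le2^{6p\ell D}$. Consequently $Q\le4\ln(8T\det V)\le\Lambda$.

If $|v|>1$, then $1<v^2\le Q\mu$, and the update multiplies $\det V$ by at least $1+1/\Lambda\ge2^{1/\Lambda}$. There are therefore at most $\Lambda^2$ such updates. At the end,
$$\theta^\top V\theta\le1+\sum_te_t^2x_t^2+\Lambda^2\max_tx_t^2.$$
Now (13) follows from $|\theta^\top S|^2\le Q\,\theta^\top V\theta$. ∎

**Proposition 2 (Correlation with the Hidden Signal)** *Let $u,z$ be as in (1). Run (11) on $\mathcal C$ and at most $T+1$ link cells, and assume (12). For an absolute constant $C_0$ and $\Gamma=C_0pn\ell^{9/2}$,*
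$$\Big|\sum_te_tz_t\Big|\le\Gamma(\|e\|_2+\Gamma).\tag{14}$$
*The same bound holds with any link regressor in place of $z$.*

*Proof:* Proposition 1 and (13) bound the left side by
$$1+\sum_{c\in\mathcal A}\sqrt{\Lambda_c}\Big(1+C\sqrt{D_c}\,(\|e\|_2+\Lambda_c)\Big).$$
Insert $\sum_{\mathcal A}D_c\le96n\ell^4$ and $\Lambda_c\le Cpn\ell^4$. For a link cell, apply (13) with $\theta=1$. ∎

**Theorem 1 (Mistake Bound for IIR Systems)** *On all data satisfying (1), Algorithm 1 achieves*
$$\sum_{t=1}^T(y_t-\hat y_t)^2\le CL^2p^2n^2\ell^9.\tag{15}$$
*It is deterministic, does not use $L$, and takes $O(Tp^2n^2\ell^6)$ operations per sample.*

No memory length appears in (15). The bound holds for each sequence individually, so the input may be generated by feedback or by an adversary.

*Proof:* Extend $f$ linearly to $[-2,2]$, with $f(-2)=0$ and $f(2)=1$. It remains nondecreasing and $L$-Lipschitz. Choose $g_0<\dots<g_T$ in $[-2,2]$ with $f(g_i)=i/T$, and put
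$$g=g_0\sigma_0+\sum_{i=1}^T(g_i-g_{i-1})\sigma_i.$$
The coefficients have absolute sum at most 6, and $|f(g(y))-y|\le1/T$.

Let $d_t=z_t-g(\hat y_t)$, so that $|d_t|\le3$. Monotonicity and the Lipschitz property give
$$\big(f(z_t)-f(g(\hat y_t))\big)^2\le L\big(f(z_t)-f(g(\hat y_t))\big)d_t.$$
Hence $\Delta_t=f(z_t)-\hat y_t$ satisfies
$$\Delta_t^2\le L\Delta_td_t+5L/T.\tag{16}$$
Here $\Delta_t=e_t$. Summing over $t$ and applying Proposition 2 to $z$ and to each $\sigma_i$ yields
$$\|e\|_2^2\le7L\Gamma(\|e\|_2+\Gamma)+5L.\tag{17}$$
Thus $\|e\|_2\le9L\Gamma$, which is (15).

There are $O(T)$ cells, each of dimension $O(pn\ell^3)$, and $V_c^{-1}$ and $\det V_c$ have rank-one updates. By Lemma 3, $b_t(\cdot)$ has Lipschitz constant at most $T\sqrt{24p\ell}$. So $O(\ell)$ bisection steps suffice, and the operation count follows. ∎

### D. Bound for Individual Sequences with Noise

Suppose now that $y_t\in[0,1]$ only satisfies $|y_t-f(z_t)|\le\delta$, with $\delta$ known. In step (3), use the dead-zone residual
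$$e_t=\operatorname{sign}(y_t-\hat y_t)\max\{|y_t-\hat y_t|-\delta,\,0\}.$$

**Corollary 1 (Bounded Noise)** *The modified algorithm satisfies $\|e\|_2\le9L\Gamma$. In particular,*
$$\sum_{t=1}^T(y_t-\hat y_t)^2\le\big(\delta\sqrt T+9L\Gamma\big)^2.$$

The part of the error that exceeds the noise level therefore has polylogarithmic energy.

*Proof:* Condition (12) still holds. The noise bound implies $e_t=\vartheta_t\Delta_t$ with $0\le\vartheta_t\le1$. Multiplying (16) by $\vartheta_t$ gives $e_t^2\le Le_td_t+5L/T$, and (17) follows. The last claim is the triangle inequality. ∎

### E. Optimal Dependence on the Order for a Known Input

In an open-loop experiment the whole input is available beforehand. The outputs are still revealed one at a time, but the splitting may now be refined with noncausal filters.

**Theorem 2 (Mistake Bound for a Known Input)** *If $\mathbf u_1,\dots,\mathbf u_T$ are given in advance, a deterministic polynomial-time algorithm achieves, on all data satisfying (1),*
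$$\sum_{t=1}^T(y_t-\hat y_t)^2\le CL^2p^2\,n\,\ell^{13}.$$

For fixed $L$ and $p$, this matches the lower bound of Subsection II.G up to the power of $\ell$.

*Proof:* We first treat the times $t\le\lceil T/2\rceil$.

*Finer cells.* For $k\le\kappa$ put $P=2^k$, so that $t+P\le T$. For each $P$-th root of unity $\eta$, let $J_\eta$ be the arc of points within distance $\ell/P$ of $\eta$. Run Algorithm 1 with the cells $c=(k,J_\eta)$ in place of $\mathcal C$, giving cell $c$ the regressor $\mathbf X_{c,t+P}$ at time $t$. There are at most $T$ such cells, and $D_c\le65\ell^4$. Lemma 3 applies unchanged.

Define
$$K_\eta(\zeta)=\frac1P\sum_{|s|<P}\exp(-\ell s^2/P^2)\,(\zeta/\eta)^s,\qquad\text{so that}\quad\sum_\eta K_\eta=1.$$
Let $\zeta/\eta=\exp(2\pi ix)$ with $x$ real. Extending the sum to all integers changes it by at most $3\exp(-\ell)$. By Poisson summation, the extended sum equals
$$\sqrt{\pi/\ell}\,\sum_{j\in\mathbb Z}\exp\big(-\pi^2P^2(x+j)^2/\ell\big).$$
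Hence $|K_\eta|\le2^{-\ell}$ on the unit circle outside $J_\eta$. Also, $\zeta^PK_\eta$ is a polynomial bounded by $2R_{k+1}^{2P}\le3$ on $|\zeta|\le R_{k+1}$.

With $\alpha_k$ from (9), put $F_{k,\eta}=\zeta^PK_\eta\alpha_k$. Then
$$z_t=\sum_{k,\eta}z_{k,\eta,t},\qquad z_{k,\eta,t}=\gamma^PF_{k,\eta}[z]_{t+P}.$$
On $|\zeta|\le R_{k+1}$ we have $|\alpha_k|\le12$ and $|\alpha_k\tilde H_i|\le12G$. So Lemma 1 applies to $F_{k,\eta}$ with the arc $J_\eta$.

Call the cell active if $J_\eta$ meets $3I$ for some $I\in\mathcal I_k$. There are at most $3n\ell$ active cells for each $k$, and at most $3n\ell^2$ in all. For an inactive cell, $|\alpha_k|\le4n2^{-\ell}$ on $J_\eta$, so Lemma 1 applies even with the empty arc. Consequently, up to an error $1/T$, the value $z_t$ is a sum over active cells of signals $x_{c,t}=\theta_c^\top\mathbf X_{c,t+P}$. Here $\|\theta_c\|_2\le1$ and $|x_{c,t}-z_{k,\eta,t}|\le1/(2T^2)$.

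*Joint size of the pieces.* Let $a$ be the output of the filter $\alpha_k$ driven by $\gamma^sz_s$. Then $|z_{k,\eta,t}|\le8|(K_\eta a)_t|$. Parseval's identity on the $P$-th roots gives
$$\sum_\eta|(K_\eta a)_t|^2\le\frac2P\sum_{|s|<P}|a_{t-s}|^2.$$
The driving signal has energy at most $N_k+2P$ on the window $(t-P-N_k,\,t+P)$, and $|\alpha_k|\le12$. By the tail estimate in the proof of Lemma 1, earlier samples contribute at most 1 to each $a_{t-s}$. The right side is therefore at most $CN_k/P\le C\ell^3$. Summing over $k$,
$$\sum_{c\text{ active}}x_{c,t}^2\le C\ell^4\qquad\text{for every }t.\tag{18}$$

Sum (13) over the active cells, using Cauchy–Schwarz, (18) and $\Lambda_c\le Cp\ell^5$. This gives
$$\Big|\sum_te_tz_t\Big|\le C\sqrt{pn\ell^{11}}\,\|e\|_2+Cp^{3/2}n\ell^{23/2}.$$
So (14) holds with $\Gamma$ replaced by $Cp\sqrt n\,\ell^6$. By (17), the loss on the first half is at most $CL^2p^2n\ell^{12}$.

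*The remaining samples.* Restart on the remaining horizon, and repeat. After $t_0\ge T/2$ samples, the earlier inputs leave a free response with generating function $B_0/A$, where $\deg B_0<n$. Treat it as the response to one extra impulse input.

By Cauchy's estimate, the $s$-th coefficient of $H_i$ has modulus at most $G\exp(s/T)$. The $j$-th term of the free response is therefore at most $pTG\exp(1+j/T)$ in modulus. Thus $|B_0/A|\le6pGT^2$ on $|\zeta|\le\exp(-2/T)$.

Each restart is hence an instance of (1) with $p+1$ inputs and gain $6pGT^2$, and its value of $\ell$ is larger by at most a constant factor. There are at most $1+\log_2T$ stages, and a final single sample costs at most 1. Adding the bounds proves the theorem. ∎

### F. Learning from Quantized Outputs in Nearly Linear Time

We return to inputs revealed one at a time. With a quantizer, the cells need updating only after a mistake. Between mistakes, a small random sample of cells can stand in for the vote.

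**Definition 4 (Quantized Data with Margin)** *Let $u,z$ be as in (1). Let $-1\le g_1\le\dots\le g_r\le1$ be unknown thresholds, with $r\le T$. The outputs $y_t=\#\{i:g_i<z_t\}$ have margin $\rho\in(0,1]$ if $|z_t-g_i|\ge\rho$ for all $t$ and $i$.*

Use $\mathcal C$ together with $r$ link cells. For a threshold index $i$, link cell $j$ receives the regressor $\mathbf 1\{j\le i\}$. Let $b_t(i)$ be the resulting vote.

---
**Algorithm 2** The Sampled Subband RANKTRON

**Require:** A failure probability $\epsilon$. Put $M=\lceil(6\Gamma/\rho)^2\rceil$ and $m=\lceil2M^2\ln(2MT^2/\epsilon)\rceil$. Draw $m$ cells independently, with probabilities proportional to $W_c$.

**for** $t=1,\dots,T$ **do**

(1) Let $\hat b_t(i)$ be the average of $\bar v_c$ over the drawn cells. Set $\hat b_t(0)=1$ and $\hat b_t(r+1)=-1$.

(2) By bisection, find $\hat y_t\in\{0,\dots,r\}$ with $\hat b_t(\hat y_t)\ge0>\hat b_t(\hat y_t+1)$, and predict it.

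(3) If $y_t>\hat y_t$, set $(e_t,i_t)=(1,\hat y_t+1)$. If $y_t<\hat y_t$, set $(e_t,i_t)=(-1,\hat y_t)$. In either case, apply (11) to all cells with index $i_t$, and draw $m$ fresh cells. If $y_t=\hat y_t$, set $e_t=0$.

**end for**

---

**Theorem 3 (Mistake Bound for Quantized Outputs)** *Fix a system and thresholds, and let the data satisfy Definition 4. The input may depend on earlier outputs and predictions. With probability at least $1-\epsilon$, Algorithm 2 makes fewer than*
$$M=O\big(p^2n^2\ell^9/\rho^2\big)$$
*mistakes, and uses $T\cdot\operatorname{poly}(p,n,\ell,1/\rho,\ln(1/\epsilon))$ operations in total.*

The bound does not depend on the number of levels. Neither the mistakes nor the amortized work per sample grow with the memory of the plant.

*Proof:* Condition on any randomness of the environment and on the history up to a fresh draw. Consider the input sequence that would result if all later predictions were correct. It is independent of the draw, and it agrees with the actual input up to and including the next mistake.

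Apply Hoeffding's inequality to this sequence, with a union bound over $t$ and $i$. With probability at least $1-\epsilon/M$, we have $|\hat b_t(i)-b_t(i)|\le1/M$ up to and including that mistake. With probability at least $1-\epsilon$, this holds for each of the first $M$ draws.

On this event, suppose that $M$ mistakes occur, and discard all later updates. At each mistake $e_t\hat b_t(i_t)\le0$, so (12) holds. The margin gives $e_t(z_t-g_{i_t})\ge\rho$. Moreover,
$$g_i=g_1\mathbf 1\{1\le i\}+\sum_{j\ge2}(g_j-g_{j-1})\mathbf 1\{j\le i\},$$
with coefficients of absolute sum at most 3. Proposition 2 and $\Gamma\le\rho\sqrt M/6$ now give
$$\rho M\le4\Gamma(\sqrt M+\Gamma)\le\tfrac79\rho M,$$
a contradiction.

Between mistakes, only the regressors of the drawn cells are maintained. This costs $O(mpn\ell^3)$ operations per sample, including step (2). At a mistake, all regressors are recomputed from the stored input by fast Fourier transforms. Updating all cells and redrawing then costs $O(Tp^2n^2\ell^6+m\ell)$. This happens fewer than $M$ times. ∎

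### G. Lower Bounds

**Proposition 3 (Limits of Prediction)** *Let $f$ be the known ramp rising from $0$ at $-1/6$ to $1$ at $1/6$. For every learner, possibly randomized, there are data with $p\le3$ and with $u,z$ bounded by 1 on which the expected squared loss is at least:*

*(a) $\frac14\min\{n,T\}$, for a system in $\mathbb H(n,n)$;*

*(b) $\frac14\log_8T$, for a system in $\mathbb H(2,T+1)$;*

*(c) $T/(4\lceil\log_a4\rceil)$, for a first-order system with any prescribed pole $a>1$.*

*In (a) and (b) the input is known in advance. In all three cases the outputs are binary with margin $1/6$.*

Thus some growth with $T$ is unavoidable already at order two, in contrast with the FIR case. The closed unit disc cannot be replaced by a larger disc.

*Proof:* In each case we construct a random system output $x_t\in[-1,1]$ and a fixed set of times $\mathcal T$. For $t\in\mathcal T$, we will have $|x_t|\ge1/2$, with a fair sign independent of the earlier such signs and of the input so far.

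Add an input $u'_t$ equal to $0$ on $\mathcal T$ and to $-1$ elsewhere, and put $z_t=(x_t+2u'_t)/3$. Off $\mathcal T$ the output is 0. On $\mathcal T$ it is a fresh fair bit. The expected loss is therefore at least $|\mathcal T|/4$.

(a) Apply an impulse to an FIR filter with $n$ independent coefficients $\pm1$, and let $\mathcal T$ be the first $\min\{n,T\}$ times.

(b) Let $x_t=\sin(2\pi\omega t)$, which is the impulse response of a second-order system. Choose the base-8 digits of $\omega\in(0,1)$ independently and uniformly from $\{1,5\}$. At $t=8^j$, digit $j+1$ determines the sign, and $|x_t|\ge1/\sqrt2$.

(c) Put $k=\lceil\log_a4\rceil$ and $t_j=1+jk$, and let $s_0,s_1,\dots$ be independent fair signs. An impulse input sets $x_1=\frac34\sum_{i\ge0}s_ia^{-ki}$. Thereafter let $x_t=a(x_{t-1}-\frac34u_t)$, where $u_{t_j+1}=s_j$ and $u_t=0$ otherwise. By induction,
$$x_{t_j}=\tfrac34\sum_{i\ge0}s_{j+i}a^{-ki}.$$
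This has sign $s_j$ and modulus in $[1/2,1]$. At the times between $t_j$ and $t_{j+1}$, the modulus is at most $|x_{t_{j+1}}|$. ∎

## III. Applications

The larger experiment in [1] uses a system with 20 poles and a three-level sensor, approximated by 200 FIR coefficients. The length needed for such an approximation grows without bound as a pole approaches the unit circle. For data with a given margin, Theorem 3 holds uniformly in this limit, including on the circle.

A second case is a rigid body with undamped flexible modes, read by an encoder with unknown thresholds and kept within range by any bounded feedback. Its impulse response grows linearly, so it has no accurate FIR approximation. For a fixed plant, however, $G=O(T^2)$ and $\ell=O(\log T)$. With a fixed margin, Theorem 3 gives polylogarithmically many mistakes in nearly linear time.

Past outputs may also be included among the inputs. This covers models $Az_t=B\mathbf u_t+B'y_{t-1}$. An unmeasured disturbance is covered by Corollary 1 whenever its effect on $z_t$ stays below $\delta/L$ and the hidden signal, with and without it, stays within range.

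## IV. Conclusions

This paper showed that monotone Wiener systems with marginally stable IIR dynamics can be predicted in polynomial time with polylogarithmic total loss, under arbitrary inputs that keep the signals bounded. The dependence on the order is optimal up to logarithmic factors when the input is known in advance. Quantized data can be processed in nearly linear time.

The algorithms predict without returning the polynomials $A$ and $B$, and they store the input. Their constants and logarithmic exponents are large, and no numerical performance is claimed. Two questions remain open. One is whether $n^2$ can be replaced by $n$ for inputs revealed online. The other is the full ARMAX case, in which unmeasured disturbances accumulate in undamped modes.

## References

[1] K. Pelckmans and L. Dai, "A simple recursive algorithm for learning a monotone Wiener system," *Proc. IEEE CDC-ECC*, 2011.

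[2] T. Wigren, "Recursive prediction error identification using the nonlinear Wiener model," *Automatica*, vol. 29, no. 4, pp. 1011–1025, 1993.

[3] W. Greblicki, "Recursive identification of Wiener systems," *Int. J. Appl. Math. Comp. Sci.*, vol. 11, no. 4, pp. 977–991, 2001.

[4] A. T. Kalai and R. Sastry, "The Isotron algorithm: High-dimensional isotonic regression," *Proc. COLT*, 2009.

[5] A. Rakhlin, K. Sridharan, and A. Tewari, "Online learning via sequential complexities," *J. Mach. Learn. Res.*, vol. 16, 2015.

[6] L. Hu, K. Tian, and C. Yang, "Omnipredicting single-index models with multi-index models," arXiv:2411.13083, 2024.

[7] P. Okoroafor, R. Kleinberg, and M. P. Kim, "Near-optimal algorithms for omniprediction," arXiv:2501.17205, 2025.

[8] I. Doron-Arad, I. Mehalel, and E. Mossel, "Online realizable regression and applications for ReLU networks," arXiv:2602.19172, 2026.

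[9] E. Hazan, H. Lee, K. Singh, C. Zhang, and Y. Zhang, "Spectral filtering for general linear dynamical systems," arXiv:1802.03981, 2018.

[10] U. Ghai, H. Lee, K. Singh, C. Zhang, and Y. Zhang, "No-regret prediction in marginally stable systems," arXiv:2002.02064, 2020.

[11] A. Marsden and E. Hazan, "The power of second order methods for sequence preconditioning," arXiv:2605.08390, 2026.

[12] Y. Ran-Milo, A. Assos, and E. Hazan, "A memory efficient unified algorithm for online learning of linear dynamical systems," arXiv:2607.02050, 2026.

[13] O. Plevrakis, "Learning from censored and dependent data: The case of linear dynamics," arXiv:2104.05087, 2021.

[14] D. M. Ostrovskii, "Near-optimal and tractable estimation under shift-invariance," arXiv:2411.03383, 2024.

[15] J. Bourgain, "New Banach space properties of the disc algebra and $H^\infty$," *Acta Math.*, vol. 152, 1984.

[16] V. Vovk, A. Takemura, and G. Shafer, "Defensive forecasting," *Proc. AISTATS*, 2005.

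[17] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *Advances in Neural Information Processing Systems*, vol. 24, 2011.

[18] K. Crammer and Y. Singer, "Pranking with ranking," *Advances in Neural Information Processing Systems*, vol. 14, 2001.

[19] R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee, "Boosting the margin: A new explanation for the effectiveness of voting methods," *Ann. Statist.*, vol. 26, no. 5, 1998.
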